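\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{rk}{Remark}[section]
\theoremstyle{plain}
\newtheorem{lm}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Fr}{\mathbb{F}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title[A lower bound for the $\phi$-Lipschitz-type condition]
{A lower bound for the $\phi$-Lipschitz-type condition: matrix games that separate it from area convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, using Cayley graphs of large girth, we show that the order of the arguments of $\phi$ in the $\phi$-Lipschitz-type condition of Jouymandi and Moradlou is a restriction which no change of norm removes. For every $N=2^m$ we construct a symmetric zero-sum game with $\exp(O(N\log^2N))$ strategies. For every smooth norm whose unit ball contains the simplex, the constants of the condition satisfy $c_1+c_2\geq N/15$. The same bound holds for the Bregman distance of every convex function of oscillation at most one. If the arguments of one $\phi$ are interchanged, then a suitable smooth and strictly convex norm, normalized in the same way, gives constants $O(\log N)$. Consequently, for skew-symmetric $d\times d$ games, the largest gap between relative Lipschitzness and Sherman's area convexity, each with its best regularizer, is $(\log d)^{1-o(1)}$. We also give a bilinear monotone bifunction on a reflexive, smooth and strictly convex Banach space which satisfies the reversed condition, but satisfies the original one for no equivalent smooth norm.
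\end{abstract}

\maketitle

\section{Introduction}
Let $C$ be a closed convex subset of a real Banach space $E$, and let $f:C\times C\to\R$ vanish on the diagonal. The equilibrium problem of Blum and Oettli \cite{Blum} asks for $x^*\in C$ with
\[
f(x^*,y)\geq0\qquad\text{for all } y\in C.
\]
A basic instance is the symmetric zero-sum game. Here $C$ is the simplex $\Delta$ of probability vectors in $\R^d$, and $f(x,y)=\sum_{a,b}K(a,b)x_ay_b$ for a skew-symmetric matrix $K$.

Tran et al. \cite{Tr} extended the extragradient method of Korpelevich \cite{Korp} to equilibrium problems under Mastroeni's condition \cite{Mas}
\begin{equation}\label{mas}
f(x,y)+f(y,z)\geq f(x,z)-c_1\|y-x\|^2-c_2\|z-y\|^2.
\end{equation}
In order to pass to uniformly convex and uniformly smooth Banach spaces, Jouymandi and Moradlou \cite{JM} replaced the squared distance by the functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$. Their assumption (A5) is the $\phi$-Lipschitz-type condition
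\begin{equation}\label{A5}
f(x,y)+f(y,z)\geq f(x,z)-c_1\phi(y,x)-c_2\phi(z,y),
\end{equation}
and their step sizes are smaller than $\min\{\frac1{2c_1},\frac1{2c_2}\}$. Since $\phi$ is not symmetric, \eqref{mas} has another extension, which we call the \emph{reversed condition}:
\begin{equation}\label{rev}
f(x,y)+f(y,z)\geq f(x,z)-c_1\phi(x,y)-c_2\phi(z,y).
\end{equation}
The norm is not part of the equilibrium problem and may be chosen to make the constants small. One may therefore expect that, after a change of norm, \eqref{A5} covers the same bilinear problems as \eqref{rev}, with comparable constants. We show that it does not.

The question has a counterpart in the complexity theory of games. For variational inequalities and general Bregman distances, \eqref{A5} with $c_1=c_2$ is the \emph{relative Lipschitzness} of Cohen, Sidford and Tian \cite{CST}; see also \cite{St}. Sherman \cite{Sh} accelerated $\ell_\infty$ regression by means of another three-point condition, \emph{area convexity}, which implies \eqref{rev}. Cohen et al. recovered Sherman's rate for box-simplex games from a local form of their condition, and left the gap between the two analyses as an open problem \cite[Section 5]{CST}. Jambulapati and Tian \cite{JT} then found a common weakening of both conditions. To our knowledge, it was not known whether area convexity of a bilinear problem can always be converted into relative Lipschitzness by changing the regularizer, at the cost of a constant factor.

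In this paper, motivated by \cite{JM} and \cite{CST}, we construct for every $N=2^m$ a skew-symmetric matrix with entries in $\{0,\pm1\}$ and $\log d=O(N\log^2N)$. Consider smooth norms on $\R^d$ whose unit ball contains $\Delta$. We prove that \eqref{A5} on $\Delta$ forces $c_1+c_2\geq N/15$ for all of them, whereas one of them gives area convexity, and hence \eqref{rev}, with constants $O(\log N)$. The lower bound holds for all Bregman distances with the same normalization. The resulting gap is at least of order $\log d/(\log\log d)^3$, and no skew-symmetric $d\times d$ game has a gap larger than $3\log d$. We then show that the lower bound applies to the basic estimate for the extragradient step of \cite{JM}, provided that this estimate is required for all starting points and all linear perturbations of the game. Finally, we obtain a qualitative separation in a reflexive, smooth and strictly convex space. We do not claim that this last space is uniformly convex.

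\section{Preliminaries}
The symbols $\kappa,\kappa_1,\kappa_2,\dots$ denote positive absolute constants. If $E$ is smooth, then its normalized duality mapping $J$ is single-valued, and
\begin{equation}\label{three}
\phi(u,x)=\phi(u,y)+\phi(y,x)+2\langle u-y,Jy-Jx\rangle .
\end{equation}
By a \emph{regularizer} on a convex set $C\subseteq E$ we mean a convex function $h:C\to\R$ together with a choice of a subgradient $h'(x)\in E^*$ at every $x\in C$. We put
\[
D_h(x,y)=h(x)-h(y)-\langle x-y,h'(y)\rangle,\qquad \osc h=\sup_Ch-\inf_Ch .
\]
For $h=\|\cdot\|^2$ and $h'=2J$ we have $D_h=\phi$. For a bifunction $f$ and a function $h$, let
\begin{align*}
T_f(x,y,z)&=f(x,z)-f(x,y)-f(y,z),\\
\Lambda_h(x,y,z)&=h(x)+h(y)+h(z)-3h\Big(\frac{x+y+z}3\Big).
\end{align*}
The Bregman form of \eqref{A5} is
\begin{equation}\label{RL}
T_f(x,y,z)\leq c_1D_h(y,x)+c_2D_h(z,y)\qquad(x,y,z\in C),
\end{equation}
where $c_1,c_2>0$. All our bifunctions are of the form
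\begin{equation}\label{bil}
f(x,y)=\omega(x,y)+\langle y-x,q\rangle,
\end{equation}
where $\omega$ is a bounded skew-symmetric bilinear form and $q\in E^*$. They are monotone, since $f(x,y)+f(y,x)=0$, and
\begin{equation}\label{Tom}
T_f(x,y,z)=\omega(x-y,z-y).
\end{equation}
For such $f$, area convexity \cite{Sh} of $h$ with constant $c$ means that
\begin{equation}\label{AC}
T_f(x,y,z)\leq c\,\Lambda_h(x,y,z)\qquad(x,y,z\in C).
\end{equation}
By interchanging $x$ and $z$, one may replace $T_f$ by $|T_f|$ in \eqref{AC}.

\begin{lm}[\cite{JT}]\label{lemJT}
For every regularizer $h$,
\[
\Lambda_h(x,y,z)\leq\min\{D_h(x,y)+D_h(z,y),\ D_h(y,x)+D_h(z,x)\}.
\]
In particular, \eqref{AC} for $h=\|\cdot\|^2$ implies \eqref{rev} with $c_1=c_2=c$.
\end{lm}
\begin{proof}
We have $\Lambda_h(x,y,z)=D_h(x,y)+D_h(z,y)-3D_h(\frac{x+y+z}3,y)$, and $\Lambda_h$ is symmetric.
\end{proof}

\begin{lm}[\cite{Sa}]\label{sanov}
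The matrices $Z_1=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $Z_2=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ freely generate a subgroup of $SL_2(\mathbb Z)$. Consequently, so do the matrices $Z_1^iZ_2Z_1^{-i}$, $i=1,\dots,N$.
\end{lm}

Throughout the paper, a \emph{martingale} is a finite sequence $M_0,\dots,M_n$ of functions from $\{1,2,3\}^n$, with the uniform probability, to a finite-dimensional space, such that $M_t$ depends only on the first $t$ coordinates and $\Ex_tM_{t+1}=M_t$. Here $\Ex_t$ is the conditional expectation given these coordinates. Thus $M_0$ is constant. We denote by $\delta_t^1M,\delta_t^2M,\delta_t^3M$ the three possible values of $M_{t+1}-M_t$ at time $t$, and for real $M$ we put $|\delta_tM|=\max_i|\delta^i_tM|$. A nonnegative martingale satisfies
\begin{equation}\label{reg}
M_{t+1}\leq3M_t .
\end{equation}
A stopped martingale is again a martingale. So is the part of a martingale after a stopping time, once the history up to that time is fixed.

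For $0<\varepsilon\leq1$ and $u\geq0$, let $\psi_\varepsilon(u)=(u+\varepsilon)\log(1+u/\varepsilon)$. This function is convex and vanishes at $0$, so
\begin{equation}\label{psi}
0\leq\psi_\varepsilon(u)\leq2u\log(2/\varepsilon)\qquad(0\leq u\leq1).
\end{equation}
We need the following lemma, which is a martingale form of the computation behind Sherman's regularizer $pw^2+\mathrm{const}\cdot p\log p$ \cite{Sh}.

\begin{lm}\label{weighted}
Let $U$ and $W$ be real martingales with $U\geq0$ and $|W|\leq\theta$, where $\theta>0$. Then
\[
\Ex\sum_{t<n}|\delta_tU|\,|\delta_tW|\leq36\,\theta\big(\Ex\psi_\varepsilon(U_n)-\psi_\varepsilon(U_0)\big)+\frac2\theta\,\Ex\big[(U_n+\varepsilon)W_n^2\big].
\]
\end{lm}
\begin{proof}
By scaling $W$, we may assume that $\theta=1$. Put $p_t=U_t+\varepsilon$. Let $u_t$ and $w_t$ be the conditional standard deviations of $U_{t+1}$ and $W_{t+1}$ at time $t$, and let $\Sigma=\Ex\sum_tu_tw_t$. By \eqref{reg}, we have $\psi_\varepsilon''\geq1/(3p_t)$ between $U_t$ and $U_{t+1}$. Hence
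\[
\Ex_t\psi_\varepsilon(U_{t+1})-\psi_\varepsilon(U_t)\geq\frac{u_t^2}{6p_t}.
\]
Moreover,
\begin{align*}
\Ex_t[p_{t+1}W_{t+1}^2]-p_tW_t^2&=p_tw_t^2+\Ex_t\big[(U_{t+1}-U_t)(W_{t+1}^2-W_t^2)\big]\\
&\geq p_tw_t^2-2u_tw_t .
\end{align*}
Summing $u_tw_t\leq u_t^2/p_t+p_tw_t^2/4$, we obtain
\[
\Sigma\leq6\big(\Ex\psi_\varepsilon(U_n)-\psi_\varepsilon(U_0)\big)+\tfrac14\Ex[p_nW_n^2]+\tfrac12\Sigma .
\]
Since $|\delta_tU|\,|\delta_tW|\leq3u_tw_t$, the lemma follows.
\end{proof}

\section{A Lower Bound}
In this section, we present the game and bound the constants in \eqref{RL} from below.

Let $w=w_1\cdots w_k$ be a reduced word in the letters $g_1^{\pm1},\dots,g_N^{\pm1}$, and write $|w|=k$. The \emph{sign} of a letter is the sign of its exponent. A position $j\in\{1,\dots,k-1\}$ is a \emph{turn} of $w$ if $w_j$ and $w_{j+1}$ have opposite signs, and a \emph{repetition} if $w_j=w_{j+1}$. Step 1 below is Margulis' method for obtaining large girth \cite{Mar}.

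\medskip
\noindent{\bf Construction 1}
\begin{description}
\item[Step 0] Fix an integer $m\geq1$. Put $N=2^m$, $r=2N$, $\rho=6mN$ and $\ell=14mN$.
\item[Step 1] Let $\Fr$ be the free group generated by $g_i=Z_1^iZ_2Z_1^{-i}$, $1\leq i\leq N$. Let $w\mapsto\bar w$ be reduction modulo $N^{8\ell}$, let $\Gamma$ be the image of $\Fr$, and put $d=|\Gamma|$.
\item[Step 2] Call a reduced word \emph{admissible} if it has length $2k$ with $2\leq k\leq N$, its first letter is negative, its only turn is $k$, and its only repetition is $k+1$. Put $\widehat K(w)=1$ if $w$ is admissible, $\widehat K(w)=-1$ if $w^{-1}$ is admissible, and $\widehat K(w)=0$ for all other $w\in\Fr$.
\item[Step 3] For $a,b\in\Gamma$ and $x,y\in\R^\Gamma$, put
\[
K(a,b)=\sum_{w\in\Fr:\ \bar w=a^{-1}b}\widehat K(w),\qquad \omega(x,y)=\sum_{a,b\in\Gamma}K(a,b)x_ay_b .
\]
\end{description}
The inverse of an admissible word has its repetition at $k-1$, so $\widehat K$ is well defined. The matrix $K$ is skew-symmetric and invariant under left translations. We write $\Delta$ for the simplex in $\R^\Gamma$, $e_a$ for its vertices, and $B(o,k)=\{o\bar w:|w|\leq k\}$ for the balls in $\Gamma$.

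\begin{lm}\label{girth}
\begin{enumerate}
\item[(i)] $\log_2d\leq448\,m^2N$.
\item[(ii)] $K(a,b)\in\{0,\pm1\}$, and $K(a,b)=0$ unless $b\in B(a,r)$.
\item[(iii)] For $o\in\Gamma$, the map $u\mapsto o\bar u$ is injective on $\{u\in\Fr:|u|\leq\rho\}$, and $K(o\bar u,o\bar v)=\widehat K(u^{-1}v)$ whenever $|u|,|v|\leq\rho$.
\end{enumerate}
\end{lm}
\begin{proof}
We have $d\leq N^{32\ell}$, which is (i). The maximum absolute row sum of $g_i^{\pm1}$ is at most $3(2N+1)^2\leq N^7$. So if $w\neq I$ and $|w|\leq\ell$, then $w-I$ has a nonzero entry of absolute value at most $N^{7\ell}+1<N^{8\ell}$, and $\bar w$ is not the identity. Since $\widehat K$ is supported on words of length at most $r$, and $2r\leq2\rho+r\leq\ell$, we get (ii) and (iii).
\end{proof}

Call a word \emph{positive} if all its letters are positive. For $a\in\Gamma$ and $0\leq n\leq N$, let $p_n(a)\in\Delta$ be the average of $e_{a\bar w}$ over the positive words $w$ of length $n$. Choose $a\in\Gamma$ and $g\in\{g_1,\dots,g_N\}$ independently and uniformly, and put
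\[
X_k=p_{N-k}(a\bar g^{\,k}),\qquad0\leq k\leq N .
\]

\begin{lm}\label{walk}
\begin{enumerate}
\item[(i)] $\Ex[X_{k+1}\mid X_k]=X_k$ for $0\leq k\leq N-1$.
\item[(ii)] $\Ex\,\omega(X_k,X_{k+2})\geq e^{-2}$ for $0\leq k\leq N-2$.
\end{enumerate}
\end{lm}
\begin{proof}
For each fixed $k$, the element $b=a\bar g^{\,k}$ is uniform on $\Gamma$ and independent of $g$. Hence
\[
\Ex[X_{k+1}\mid b]=\frac1N\sum_{i=1}^Np_{N-k-1}(b\bar g_i)=p_{N-k}(b)=X_k,
\]
and (i) is proved.

Now put $n=N-k\geq2$. By Lemma \ref{girth}(iii),
\[
\Ex\,\omega(X_k,X_{k+2})=\Ex\,\widehat K\big((g'u)^{-1}v_1v\big).
\]
Here $u$ and $v$ are uniform positive words of length $n-1$, $g'$ is a uniform positive letter, these three are independent, and $v_1$, the first letter of $v$, plays the role of $g$.

The event $g'=v_1$ is independent of $(u,v)$. On this event the integrand is $\widehat K(u^{-1}v)$, which has mean zero, because it changes sign when $u$ and $v$ are interchanged. If $g'\neq v_1$, then $(g'u)^{-1}v_1v$ is a reduced word of length $2n$ whose only turn is $n$ and which has a repetition at $n+1$. Its inverse is not admissible, and the word itself is admissible exactly when $g'u$ and $v$ have no repetitions. So the expectation is the probability that neighbours differ in the sequence $u_{n-1},\dots,u_1,g',v_1,\dots,v_{n-1}$ of independent letters. This probability is
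\[
(1-1/N)^{2n-2}\geq(1-1/N)^{2N-2}\geq e^{-2}.\qedhere
\]
\end{proof}

\begin{thm}\label{lower}
Let $\omega$ be given by Construction 1. If a regularizer $h$ on $\Delta$ satisfies \eqref{RL} for $f=\omega$, then
\[
(c_1+c_2)\osc h\geq N/15 .
\]
In particular, if \eqref{A5} holds on $\Delta$ for a smooth norm on $\R^\Gamma$ whose unit ball contains $\Delta$, then $c_1+c_2\geq N/15$.
\end{thm}
\begin{proof}
By Lemma \ref{walk}(i), we have $\Ex\,\omega(X_k,X_{k+1})=0$ and
\[
\Ex D_h(X_{k+1},X_k)=\Ex h(X_{k+1})-\Ex h(X_k).
\]
Apply \eqref{RL} to $(X_k,X_{k+1},X_{k+2})$, take expectations and sum over $0\leq k\leq N-2$. Since $D_h\geq0$, Lemma \ref{walk}(ii) gives
\[
(N-1)e^{-2}\leq(c_1+c_2)\sum_{k=0}^{N-1}\Ex D_h(X_{k+1},X_k)\leq(c_1+c_2)\osc h .
\]
Finally, $(N-1)e^{-2}\geq N/15$ for $N\geq2$.
\end{proof}

\begin{rk}
The sequence $\{X_k\}$ is not a martingale with respect to any filtration, since $\Ex[X_{k+2}\mid X_k]=X_k$ would contradict Lemma \ref{walk}(ii). Because of the order of the arguments in \eqref{A5}, the one-step identity of Lemma \ref{walk}(i) is enough for the sum to telescope. For area convexity, as the next section shows, it suffices to control genuine martingales.
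\end{rk}

\section{A Norm for the Reversed Condition}
In this section, we prove a martingale inequality for $\omega$ and turn it into a norm. On a ball of $\Gamma$ we may choose a root and decompose $K$ along the paths to the root, as is done for Schur multipliers on trees \cite{HSS}. Local structures on graphs of large girth need not patch together; compare \cite{Wi}. We avoid patching by choosing a root only when the martingale has put enough mass near it.

For $S,S'\subseteq\Gamma$, let $K_{S,S'}$ be the matrix which agrees with $K$ on $S\times S'$ and vanishes elsewhere. We write $(\alpha\otimes\beta)(a,b)=\alpha(a)\beta(b)$.

\begin{lm}\label{decomp}
Let $S,S'\subseteq B(o,\rho)$. Then $K_{S,S'}$ is a finite sum of matrices, the $j$-th of which is $\alpha_j\otimes\beta_j$ or $\beta_j\otimes\alpha_j$, where $\alpha_j$ and $\beta_j$ are supported in $S\cup S'$ and, pointwise,
\[
|\alpha_j|\leq1,\qquad\beta_j\in\{0,1\},\qquad\sum_j\beta_j\leq16,\qquad\sum_j|\alpha_j|\leq N^{12}.
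\]
\end{lm}
\begin{proof}
By Lemma \ref{girth}(iii), it suffices to decompose the kernel $\widehat K(a^{-1}b)$ on reduced words $a,b$ of length at most $\rho$. Afterwards, we multiply the left factors by the indicator of $S$ and the right factors by that of $S'$.

Call a reduced word \emph{simple} if it has length at most $2N$, at most one turn and at most one repetition. Its \emph{type} consists of its length, its first letter, and the positions of its turn and its repetition, as far as these exist. There are at most $1+(2N)^4\leq17N^4$ types.

Suppose that $u^{-1}v$ is reduced as written. Then $\widehat K(u^{-1}v)=0$ unless $u$ and $v$ are simple. If they are simple, then their types $\xi$ and $\zeta$ determine the signs of all letters of $u^{-1}v$ and all its repetitions, and hence the value $\widehat K(u^{-1}v)$. Denote this value by $K_0(\xi,\zeta)$, and put $K_0(\xi,\zeta)=0$ for two types with the same first letter. For a word $s$, let $\chi_{s,\xi}$ be the indicator of the set of words $su$, reduced as written, with $u$ simple of type $\xi$. Then
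\begin{equation}\label{prefix}
\widehat K(a^{-1}b)=\sum_{s,\xi,\zeta}K_0(\xi,\zeta)\,\chi_{s,\xi}(a)\,\chi_{s,\zeta}(b).
\end{equation}
Indeed, at most one term is nonzero, and its $s$ is the longest common prefix of $a$ and $b$.

The \emph{special positions} of a reduced word $a$ are $0$, $|a|$, its turns and its repetitions. A prefix $s$ of $a$ is \emph{marked in $a$} if $|s|$ or $|s|+1$ is among the four largest special positions of $a$. Each word has at most eight marked prefixes.

We claim that if $\widehat K(a^{-1}b)\neq0$, then the longest common prefix $s$ is marked in $a$ or in $b$. Write $a=su$ and $b=sv$. Since $u$ and $v$ are simple, each of $a$ and $b$ has at most three special positions larger than $|s|$. So it is enough to show that $|s|$ or $|s|+1$ is special in $a$ or in $b$. This is clear if one of $s,u,v$ is empty. Otherwise, we consider two cases.

{\bf Case 1:} $u_1$ and $v_1$ have opposite signs. Then one of them has the sign opposite to that of the last letter of $s$, so $|s|$ is a turn of $a$ or of $b$.

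{\bf Case 2:} $u_1$ and $v_1$ have the same sign. Then the turn of $u^{-1}v$ is at position $|u|$. Its repetition is adjacent to its turn, so $u_1=u_2$ or $v_1=v_2$. Thus $|s|+1$ is a repetition of $a$ or of $b$, and the claim is proved.

Let $\beta_{s,\xi}(a)=\chi_{s,\xi}(a)$ if $s$ is marked in $a$, and $\beta_{s,\xi}(a)=0$ otherwise. By the claim, the kernel \eqref{prefix} equals
\[
\sum_{s,\xi}\beta_{s,\xi}\otimes\Big(\sum_\zeta K_0(\xi,\zeta)\chi_{s,\zeta}\Big)
+\sum_{s,\zeta}\Big(\sum_\xi K_0(\xi,\zeta)(\chi_{s,\xi}-\beta_{s,\xi})\Big)\otimes\beta_{s,\zeta}.
\]
We take the functions in large parentheses as the $\alpha_j$. They are bounded by $1$, because for fixed $s$ the functions $\chi_{s,\xi}$ have disjoint supports. At a given word, the $\beta$'s in each of the two sums add up to at most $8$. At most $2N+1$ prefixes of a given word leave a simple remainder, so $\sum_j|\alpha_j|\leq2(2N+1)\cdot17N^4\leq N^{12}$.
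\end{proof}

We regard nonnegative vectors in $\R^\Gamma$ as measures on $\Gamma$. A \emph{positive pair} consists of two martingales $F,G$ with values in $[0,\infty)^\Gamma$ such that $P=F+G$ satisfies $P_t(\Gamma)\leq1$. For a positive pair and a matrix $L$, put
\[
\mathcal A(L)=\Ex\sum_{t<n}\Big|\sum_{a,b}L(a,b)\,\delta_t^1F(a)\,\delta_t^2G(b)\Big| .
\]
This quantity is subadditive in $L$.

\begin{lm}\label{local}
For every positive pair and all $S,S'\subseteq B(o,\rho)$,
\[
\mathcal A(K_{S,S'})\leq\kappa_1m\,P_0(S\cup S').
\]
\end{lm}
\begin{proof}
Use Lemma \ref{decomp}. For a term $\beta_j\otimes\alpha_j$, let $U=\langle F,\beta_j\rangle$ and $W=\langle G,\alpha_j\rangle$. For a term $\alpha_j\otimes\beta_j$, interchange $F$ and $G$. In both cases $0\leq U\leq1$ and $|W|\leq1$, and
\[
U_0\leq\langle P_0,\beta_j\rangle,\qquad\Ex W_n^2\leq\Ex|W_n|\leq\langle P_0,|\alpha_j|\rangle .
\]
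By \eqref{psi} and Lemma \ref{weighted}, with $\theta=1$ and $\varepsilon=N^{-12}$, this term contributes at most
\[
\big(72\log(2N^{12})+2\big)\langle P_0,\beta_j\rangle+2N^{-12}\langle P_0,|\alpha_j|\rangle .
\]
Summing over $j$, we get the result.
\end{proof}

Now we pass from balls to the whole group. The radii are chosen by the ball-growing argument of \cite{Aw}.

\begin{prop}\label{global}
For every positive pair, $\mathcal A(K)\leq\kappa_2m$.
\end{prop}
\begin{proof}
Put $\eta=N^{-2}$, $\gamma=4\kappa_1m+12$ and $\Psi(x)=\sum_{a\in\Gamma}\psi_{1/d}(x_a)$. We prove, by induction on $|R|$, that for every $R\subseteq\Gamma$ and every positive pair,
\begin{equation}\label{ind}
\mathcal A(K_{R,R})\leq\gamma P_0(R)+12\eta+108\,\eta\big(\Ex\Psi(F_n)-\Psi(F_0)\big).
\end{equation}
This holds for $R=\emptyset$ by the convexity of $\Psi$. Let $R\neq\emptyset$. Let $\tau$ be the first time $t<n$ at which
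\[
P_t(R\cap B(o,r))>\eta\qquad\text{for some } o\in\Gamma,
\]
and let $\tau=n$ if there is no such time.

First, consider the steps $t<\tau$. Since $P_0$ is constant, either $\tau=0$ everywhere and there are no such steps, or $\tau\geq1$ everywhere. In the latter case, \eqref{reg} and Lemma \ref{girth}(ii) show that the martingales
\[
W^a_t=\sum_{b\in R}K(a,b)\,G_{t\wedge\tau}(b),\qquad a\in\Gamma,
\]
are bounded by $3\eta$. Apply Lemma \ref{weighted} to $U_t=F_{t\wedge\tau}(a)$ and $W^a$, with $\theta=3\eta$ and $\varepsilon=1/d$, and sum over $a\in\Gamma$. Since $\sum_a(F_\tau(a)+1/d)\leq2$, the steps $t<\tau$ contribute to $\mathcal A(K_{R,R})$ at most
\begin{equation}\label{before}
108\,\eta\big(\Ex\Psi(F_\tau)-\Psi(F_0)\big)+12\eta .
\end{equation}

Next, fix a history up to time $\tau$ with $\tau<n$, and fix a corresponding centre $o$. Let $S_j=R\cap B(o,jr)$. Since $P_\tau(S_1)>2^{-2m}$ and $P_\tau(\Gamma)\leq1$, there is $j\in\{1,\dots,2m\}$ with $P_\tau(S_{j+1})\leq2P_\tau(S_j)$. Put $S=S_j$, $S^+=S_{j+1}$ and $R'=R\setminus S$. Then $P_\tau(S)>\eta$, so $|R'|<|R|$. Also $S^+\subseteq B(o,\rho)$, because $(2m+1)r\leq\rho$. By Lemma \ref{girth}(ii),
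\[
K_{R,R}=K_{S,S^+}+K_{S^+\setminus S,\,S}+K_{R',R'} .
\]
The part of $(F,G)$ after the fixed history is a positive pair. Apply Lemma \ref{local} to the first two matrices and the induction hypothesis to the third. The conditional contribution of the steps $t\geq\tau$ is then at most
\begin{multline}\label{after}
4\kappa_1mP_\tau(S)+\gamma P_\tau(R')+12\eta+108\,\eta\big(\Ex_\tau\Psi(F_n)-\Psi(F_\tau)\big)\\
\leq\gamma P_\tau(R)+108\,\eta\big(\Ex_\tau\Psi(F_n)-\Psi(F_\tau)\big),
\end{multline}
where we used $\eta<P_\tau(S)$. The last expression is also an upper bound when $\tau=n$. Taking its expectation and adding \eqref{before}, we obtain \eqref{ind}.

Finally, take $R=\Gamma$. By \eqref{psi} and Lemma \ref{girth}(i),
\[
0\leq\eta\Psi(F_t)\leq2\eta\log(2d)\leq2N^{-2}(1+448\,m^2N),
\]
which is bounded by an absolute constant.
\end{proof}

For a martingale $M$ with values in $\R^\Gamma$, put
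\[
\mathcal B(M)=\Ex\sum_{t<n}|\omega(\delta^1_tM,\delta^2_tM)| .
\]

\begin{lm}\label{L2}
For every martingale $M$ in $\R^\Gamma$, $\mathcal B(M)\leq\kappa_3m\,\Ex\|M_n\|_1^2$.
\end{lm}
\begin{proof}
Suppose first that $\|M_n\|_1\leq1$. Write $M=M^+-M^-$, where $M_t^\pm$ are the conditional expectations of the positive and negative parts of $M_n$. Applying Proposition \ref{global} to the four pairs with $F,G\in\{M^+/2,M^-/2\}$, we get
\begin{equation}\label{bounded}
\mathcal B(M)\leq16\kappa_2m .
\end{equation}

In general, let $Y_t=\Ex_t\|M_n\|_1\geq\|M_t\|_1$ and $Y^*=\max_tY_t$. We may assume that $Y_0>0$. For $j\in\mathbb Z$, let $\tau_j$ be the first $t$ with $Y_t>2^j$, or $n$ if there is none. The intervals $[\tau_j,\tau_{j+1})$ partition $[0,n)$. The event $\{\tau_j<\tau_{j+1}\}$ is decided at time $\tau_j$ and is contained in $\{Y^*>2^j\}$. On this event, \eqref{reg} gives $\|M_t\|_1\leq6\cdot2^j$ for $\tau_j\leq t\leq\tau_{j+1}$. We apply \eqref{bounded}, rescaled, on each interval, and then use Doob's inequality $\Ex(Y^*)^2\leq4\Ex Y_n^2$:
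\[
\mathcal B(M)\leq576\kappa_2m\sum_{j\in\mathbb Z}4^j\,\mathbb P(Y^*>2^j)\leq768\kappa_2m\,\Ex(Y^*)^2\leq3072\kappa_2m\,\Ex\|M_n\|_1^2 .\qedhere
\]
\end{proof}

The passage from a martingale inequality to a convex function in the next proof is the method of Pisier \cite{Pi} and Burkholder \cite{Bu}.

\begin{thm}\label{upper}
Let $\omega$ be given by Construction 1. There is a uniformly convex and uniformly smooth norm $\|\cdot\|\leq\|\cdot\|_1$ on $\R^\Gamma$, with moduli depending on $m$, such that
\[
|T_\omega(x,y,z)|\leq\kappa m\,\Lambda_{\|\cdot\|^2}(x,y,z)\qquad(x,y,z\in\R^\Gamma).
\]
In particular, its unit ball contains $\Delta$, and $f=\omega$ satisfies the reversed condition \eqref{rev} on $\R^\Gamma$ with $c_1=c_2=\kappa\log_2N$.
\end{thm}
\begin{proof}
Put $c=\kappa_3m$ and
\[
H(x)=\inf\big\{\Ex\|M_n\|_1^2-c^{-1}\mathcal B(M):\ M_0=x\big\},
\]
the infimum being taken over martingales of all lengths. Lemma \ref{L2} and the constant martingale give $0\leq H(x)\leq\|x\|_1^2$. Also $H(tx)=t^2H(x)$ for all $t\in\R$.

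Given $x,y,z$, let $w=(x+y+z)/3$. Start at $w$, move to $x$, $y$ or $z$, and continue with nearly optimal martingales from these points, padded to a common length. We obtain
\[
H(w)\leq\tfrac13\big(H(x)+H(y)+H(z)\big)-c^{-1}|\omega(x-w,y-w)| .
\]
Since $T_\omega(x,y,z)=-3\omega(x-w,y-w)$, this means that $|T_\omega|\leq c\Lambda_H$. The choice $z=(x+y)/2$ shows that $H$ is midpoint convex. Being locally bounded, $H$ is convex and continuous.

It remains to smooth $H$. Let $\chi$ be a $C^\infty$ probability density on the space of $d\times d$ matrices, with compact support so close to $I$ that every $Q$ in the support satisfies
\[
\|Qu\|_1^2\leq2\|u\|_1^2,\qquad|\omega(Qu,Qv)-\omega(u,v)|\leq\tfrac23c\,\|u\|_2\|v\|_2
\]
for all $u,v$. Define
\[
h(x)=\frac13\Big(\int H(Qx)\chi(Q)\,dQ+\|x\|_2^2\Big).
\]
Then $h\leq\|\cdot\|_1^2$. Since
\[
\Lambda_{\|\cdot\|_2^2}(x,y,z)=\tfrac13\big(\|x-y\|_2^2+\|z-y\|_2^2+\|x-z\|_2^2\big)\geq\tfrac23\|x-y\|_2\|z-y\|_2,
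\]
equality \eqref{Tom} gives $|T_\omega|\leq c\Lambda_{H\circ Q}+c\Lambda_{\|\cdot\|_2^2}$ for every such $Q$. Integrating, we get $|T_\omega|\leq3c\Lambda_h$.

The function $h$ is even, homogeneous of degree two, strictly convex and positive away from $0$. Hence it is the square of a strictly convex norm. For $x$ near a point $x_0\neq0$, we have $x=Q_xx_0$, where the matrix $Q_x=I+(x-x_0)x_0^{\top}/\|x_0\|_2^2$ is invertible and depends smoothly on $x$. The substitution $Q'=QQ_x$ moves the dependence on $x$ from $H$ to $\chi$ and the Jacobian, so $h$ is $C^\infty$ near $x_0$. Thus the norm is smooth. In finite dimensions, strict convexity and smoothness are uniform. We take $\kappa=3\kappa_3$.
\end{proof}

To see that the separation is nearly the largest possible, let $L$ be any skew-symmetric $d\times d$ matrix and let $f$ be its bilinear form. Denote by $\mathrm{RL}(L)$ the infimum of $\osc h$ over the regularizers on the relative interior of the simplex which satisfy \eqref{RL} with $c_1=c_2=1$. Denote by $\mathrm{AC}(L)$ the infimum of $\osc h$ over the convex functions on the simplex which satisfy \eqref{AC} with $c=1$.

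\begin{cor}\label{gap}
Every skew-symmetric $d\times d$ matrix $L$ satisfies
\[
\mathrm{RL}(L)\leq3\log d\cdot\mathrm{AC}(L).
\]
For every sufficiently large $d$, there is such a matrix, with entries in $\{0,\pm1\}$, for which
\[
\mathrm{RL}(L)\geq\frac{\log d}{\kappa_4(\log\log d)^2}\qquad\text{and}\qquad0<\mathrm{AC}(L)\leq\kappa_4\log\log d .
\]
\end{cor}
\begin{proof}
The first assertion uses the usual entropy regularizer \cite{Ne}. Since $\Lambda_h\leq3\osc h$, the number $\theta=\max_{a,b}|T_f(e_a,e_1,e_b)|$ is at most $3\,\mathrm{AC}(L)$. For vectors $u,v$ with coordinate sum zero,
\[
f(u,v)=\sum_{a,b}u_av_b\,T_f(e_a,e_1,e_b)\leq\tfrac\theta2\big(\|u\|_1^2+\|v\|_1^2\big).
\]
For $h(x)=\theta\sum_ax_a\log x_a$, Pinsker's inequality gives $D_h(y,x)\geq\frac\theta2\|y-x\|_1^2$. So \eqref{RL} holds with $c_1=c_2=1$, and $\osc h=\theta\log d$.

For the second assertion, take the largest $m$ with $448\,m^22^m\leq\log_2d$. Then $m=O(\log\log d)$, and $N$ is of order $\log d/(\log\log d)^2$. By Lemma \ref{girth}(i), we can extend $K$ by zeros to a $d\times d$ matrix $L$. Theorem \ref{upper}, applied to the coordinates in $\Gamma$, gives $\mathrm{AC}(L)\leq\kappa m$. Let $h$ be a regularizer as in the definition of $\mathrm{RL}(L)$, let $p$ be the centre of the large simplex, and let $0<t<1$. By \eqref{Tom}, Theorem \ref{lower} applies to $x\mapsto h((1-t)p+tx)$ with $c_1=c_2=t^{-2}$. Letting $t\to1$, we get $\mathrm{RL}(L)\geq N/30$. The first assertion then gives $\mathrm{AC}(L)>0$.
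\end{proof}

\section{The Extragradient Step}
One might hope to escape Theorem \ref{lower} by requiring \eqref{A5} only for the triples which the algorithm can produce. We show that this does not help if the starting point and the linear term are unrestricted.

Let $E$ be reflexive, smooth and strictly convex, let $C\subseteq E$ be nonempty, closed and convex, and let $f$ be of the form \eqref{bil}. For $x\in C$ and $\lambda,\mu>0$, put
\begin{equation}\label{step}
\begin{aligned}
y&=\arg\min_{v\in C}\big\{\lambda f(x,v)+\tfrac12\phi(v,x)\big\},\\
z&=\arg\min_{v\in C}\big\{\mu f(y,v)+\tfrac12\phi(v,x)\big\}.
\end{aligned}
\end{equation}
For $\mu=\lambda$, this is Step 2 of Algorithm 1 in \cite{JM}. The basic estimate for such a step is
\begin{equation}\label{est}
\phi(u,z)\leq\phi(u,x)+2\mu f(y,u)\qquad\text{for all }u\in C .
\end{equation}
When $u$ is a solution, it gives $\phi(u,z)\leq\phi(u,x)$, as in \cite[Lemma 3.1]{JM}. When the step is iterated $n$ times from $x_0$, with $z$ as the next $x$, it gives $f(\bar y,u)\geq-\phi(u,x_0)/(2\mu n)$ for the mean $\bar y$ of the points $y$.

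\begin{lm}\label{equiv}
Fix $\omega$ and $\lambda>0$.
\begin{enumerate}
\item[(i)] Let $\mu=\lambda$. Then \eqref{est} holds for all $x\in C$ and all $q\in E^*$ if and only if $\omega$ satisfies \eqref{A5} on $C$ with $c_1=c_2=\frac1{2\lambda}$.
\item[(ii)] Let $\mu=\lambda/2$. If \eqref{AC} holds for $h=\|\cdot\|^2$ and $2\lambda c\leq1$, then \eqref{est} holds for all $x\in C$ and all $q\in E^*$.
\end{enumerate}
\end{lm}
\begin{proof}
The optimality conditions in \eqref{step} and equality \eqref{three} give
\begin{align}
2\lambda\big(f(x,z)-f(x,y)\big)&\geq\phi(z,y)+\phi(y,x)-\phi(z,x),\label{o1}\\
2\mu\big(f(y,u)-f(y,z)\big)&\geq\phi(u,z)+\phi(z,x)-\phi(u,x).\label{o2}
\end{align}
For $\mu=\lambda$, adding these inequalities and using \eqref{A5}, we get \eqref{est}. For $\mu=\lambda/2$, we add one half of \eqref{o1} to \eqref{o2} and obtain
\[
\phi(u,z)\leq\phi(u,x)+\lambda f(y,u)+\lambda T_f(x,y,z)-\tfrac12\big(\phi(y,x)+\phi(z,x)\big).
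\]
So (ii) follows from Lemma \ref{lemJT}.

It remains to prove the necessity in (i). Given any $x,y\in C$, choose
\[
q=\lambda^{-1}(Jx-Jy)-\omega(x,\cdot).
\]
Then $y$ is the first minimizer in \eqref{step}. For every $v\in C$, we have
\[
\lambda f(y,v)=\langle v-y,Jx-Jy\rangle-\lambda T_\omega(x,y,v).
\]
Hence, by \eqref{three},
\[
2\lambda f(y,v)+\phi(v,x)=\phi(y,x)+\phi(v,y)-2\lambda T_\omega(x,y,v).
\]
By \eqref{est} with $u=v$, the left-hand side is at least $\phi(v,z)\geq0$. This is \eqref{A5}.
\end{proof}

\begin{rk}
The sufficiency in (i) is the argument of \cite[Lemma 3.1]{JM} and \cite[Proposition 1]{CST}. Part (ii) follows the analysis of area convexity in \cite{Sh} and \cite{JT}.
\end{rk}

\begin{thm}\label{steps}
Let $\omega$ be given by Construction 1, and let $C=\Delta$.
\begin{enumerate}
\item[(i)] Take any smooth and strictly convex norm on $\R^\Gamma$ whose unit ball contains $\Delta$. If $\mu=\lambda>15/N$, then \eqref{est} fails for some $x\in C$ and some $q$.
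\item[(ii)] Take the norm of Theorem \ref{upper}. If $2\mu=\lambda\leq1/(2\kappa\log_2N)$, then \eqref{est} holds for all $x\in C$ and all $q$.
\end{enumerate}
\end{thm}
\begin{proof}
Combine Lemma \ref{equiv} with Theorems \ref{lower} and \ref{upper}.
\end{proof}

\begin{rk}
Theorem \ref{steps}(i) concerns the estimate \eqref{est}. It is not a lower bound for the number of iterations on a single game. Also, we make no claim about the cost of evaluating the norm in (ii).
\end{rk}

\section{Infinite-Dimensional Example}
Now we combine the games of Construction 1 into a single problem. Besides \eqref{A5}, the extragradient theorem of \cite{JM} assumes that $f$ vanishes on the diagonal (A1), is pseudomonotone (A2), is jointly sequentially weakly continuous (A3), and is convex, lower semicontinuous and subdifferentiable in its second variable (A4).

\begin{exa}\label{inf}
There are a separable, reflexive, smooth and strictly convex Banach space $E$ and a bounded skew-symmetric bilinear form $f$ on $E$ with the following properties.
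\begin{enumerate}
\item[(i)] $f$ satisfies {\rm(A1)--(A4)}, the area convexity condition \eqref{AC} with $h=\|\cdot\|^2$, and the reversed condition \eqref{rev} on all of $E$.
\item[(ii)] If $C\subseteq E$ is convex with nonempty interior, then no continuous regularizer on $C$ satisfies \eqref{RL}, whatever $c_1$ and $c_2$ are. In particular, \eqref{A5} fails on $C$ for every equivalent smooth norm.
\end{enumerate}
\end{exa}
\begin{proof}
For $m\geq1$, let $\omega_m$ and $\Delta_m$ be the form and the simplex of Construction 1, and let $(E_m,\|\cdot\|_{(m)})$ be the space of Theorem \ref{upper}. The $\ell_2$-sum $E$ of these spaces is separable, reflexive, smooth and strictly convex. Define
\[
f(x,y)=\sum_{m\geq1}m^{-2}\omega_m(x_m,y_m).
\]
Theorem \ref{upper} with $y=0$ gives $|\omega_m(u,v)|\leq\kappa m(\|u\|_{(m)}^2+\|v\|_{(m)}^2)$. By homogeneity, the $m$-th block of $f$ has norm at most $2\kappa/m$. Thus $f(x,y)=\langle y,Ax\rangle$ for a compact operator $A:E\to E^*$, which proves (A3). Conditions (A1), (A2) and (A4) are immediate. Summing the inequalities of Theorem \ref{upper}, we get $|T_f|\leq\kappa\Lambda_{\|\cdot\|^2}$. By Lemma \ref{lemJT}, (i) is proved.

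Suppose that a continuous regularizer $h$ satisfies \eqref{RL} on $C$. Choose a closed ball in $C$, with centre $p$ and radius $t>0$, on which the oscillation of $h$ is at most $1$. This ball contains $p+t\Delta_m$ for every $m$. By \eqref{Tom}, the regularizer $x\mapsto h(p+tx)$ on $\Delta_m$ satisfies \eqref{RL} for $\omega_m$, with the constants $m^2c_1/t^2$ and $m^2c_2/t^2$. Theorem \ref{lower} gives
\[
c_1+c_2\geq\frac{t^22^m}{15m^2}\qquad\text{for every }m\geq1,
\]
which is impossible.
\end{proof}

\begin{rk}
Let $C$ be the unit ball in Example \ref{inf}. By Lemma \ref{equiv}(ii), the step \eqref{step} with $2\mu=\lambda=1/(2\kappa)$ satisfies \eqref{est} for every starting point and every linear perturbation of $f$, and so it gives the rate $O(1/n)$ for the averaged iterates. By Lemma \ref{equiv}(i), no equivalent smooth and strictly convex norm and no step size $\mu=\lambda>0$ give \eqref{est} for all these data. We do not know whether the space in Example \ref{inf} can be chosen uniformly convex and uniformly smooth.
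\end{rk}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{Aw} B. Awerbuch, \emph{Complexity of network synchronization}, J. ACM 32 (1985), 804--823.
\bibitem{Blum} E. Blum and W. Oettli, \emph{From optimization and variational inequalities to equilibrium problems}, Math. Student 63 (1994), 123--145.
\bibitem{Bu} D. L. Burkholder, \emph{A geometrical characterization of Banach spaces in which martingale difference sequences are unconditional}, Ann. Probab. 9 (1981), 997--1011.
\bibitem{CST} M. B. Cohen, A. Sidford and K. Tian, \emph{Relative Lipschitzness in extragradient methods and a direct recipe for acceleration}, ITCS 2021; arXiv:2011.06572.
\bibitem{HSS} U. Haagerup, T. Steenstrup and R. Szwarc, \emph{Schur multipliers and spherical functions on homogeneous trees}, Internat. J. Math. 21 (2010), 1337--1382.
\bibitem{JT} A. Jambulapati and K. Tian, \emph{Revisiting area convexity: faster box-simplex games and spectrahedral generalizations}, NeurIPS 2023; arXiv:2303.15627.
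\bibitem{JM} Z. Jouymandi and F. Moradlou, \emph{Extragradient and linesearch algorithms for solving equilibrium problems and fixed point problems in Banach spaces}, arXiv:1606.01615 (2016).
\bibitem{Korp} G. M. Korpelevich, \emph{The extragradient method for finding saddle points and other problems}, Ekonom. i Mat. Metody 12 (1976), 747--756.
\bibitem{Mar} G. A. Margulis, \emph{Explicit constructions of graphs without short cycles and low density codes}, Combinatorica 2 (1982), 71--78.
\bibitem{Mas} G. Mastroeni, \emph{On auxiliary principle for equilibrium problems}, in: Equilibrium Problems and Variational Models, Kluwer, 2003, 289--298.
\bibitem{Ne} A. Nemirovski, \emph{Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems}, SIAM J. Optim. 15 (2004), 229--251.
\bibitem{Pi} G. Pisier, \emph{Martingales with values in uniformly convex spaces}, Israel J. Math. 20 (1975), 326--350.
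\bibitem{Sa} I. N. Sanov, \emph{A property of a representation of a free group}, Dokl. Akad. Nauk SSSR 57 (1947), 657--659.
\bibitem{Sh} J. Sherman, \emph{Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow}, STOC 2017, 452--460.
\bibitem{St} F. Stonyakin et al., \emph{Inexact relative smoothness and strong convexity for optimization and variational inequalities by inexact model}, arXiv:2001.09013 (2020).
\bibitem{Tr} D. Q. Tran, L. D. Muu and V. H. Nguyen, \emph{Extragradient algorithms extended to equilibrium problems}, Optimization 57 (2008), 749--776.
\bibitem{Wi} R. Willett, \emph{Property A and graphs with large girth}, J. Topol. Anal. 3 (2011), 377--384.
\end{thebibliography}}

\end{document}
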